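# Visible directions and effective bandwidth of Fourier inverse regression with an infinite-variance response

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Fourier transform inverse regression estimator draws $m$ frequencies whose variance is, by default, inversely proportional to the sample mean of the squared response. We ask which directions it recovers when a scalar response has two power tails of index $\alpha<2$, and whether more frequencies compensate. Each direction is assumed to have an order $\kappa$, the power at which its Fourier transform vanishes at the origin. For fixed $m$, under conditional moment conditions and away from boundary cases, the dimension test counts exactly the directions with $\alpha>\kappa+2-\sqrt{\kappa^2+4}$, and we find the exact rate of estimation. For $m=\lfloor n^\theta\rfloor$, with normal predictors and the Kronecker form of the weight matrix, the estimator is root-$n$ consistent if $1/(1+\alpha)<\theta<1$, and is not if $\theta<1/(1+\alpha)$. This recovery occurs only in the sample: the population canonical correlations of the same features tend to zero for every $\theta$.

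*Key words and phrases:* Fourier transform; Heavy tails; Minimum discrepancy; Sufficient dimension reduction.

## 1. Introduction

Responses such as insurance losses, financial returns, and ratios of measurements often have tails too heavy for a variance to exist. Sufficient dimension reduction (SDR; Li 1991) seems well suited to them, because its target does not involve moments of the response. For a response $Y$ and a predictor $\mathbf X\in\mathbb R^p$, this target is the central subspace $\mathcal S_{Y|\mathbf X}$, the smallest $\mathrm{Span}(\beta)$ such that $Y\perp\!\!\!\perp\mathbf X\mid\beta^T\mathbf X$.

Zhu, Zhu, and Wen (2010) and Weng and Yin (2018) estimated $\mathcal S_{Y|\mathbf X}$ from the covariances of $\mathbf X$ with $e^{\mathrm i\omega Y}$ at random frequencies $\omega$. Weng and Yin (2022) combined these covariances through the minimum discrepancy function of Cook and Ni (2005), obtaining the Fourier transform inverse regression estimator (FT-IRE).

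The Fourier features are bounded, but the tails of $Y$ enter through the frequencies, whose variance is inversely proportional to the mean of $Y^2$. Weng and Yin (2022) warned that small frequencies can lose directions. They mentioned the model $Y=1/(\beta^T\mathbf X)+\epsilon$, and advised using the median of $Y^2$ when the mean is much larger. Their theorems treat the frequencies as fixed, so they leave two questions open. Which directions are lost when the frequencies shrink? Can a larger number of frequencies bring them back?

To our knowledge, neither question has been studied. Tail inverse regression (Aghbalou et al., 2024) and the method of Gardes (2018) target extreme responses deliberately, through a high threshold. The relation between tails and the characteristic function near zero is classical (Pitman, 1968). Standard least squares theory with many basis functions (Cohen, Davenport, and Leviatan, 2013) concerns the regime in which sample and population norms are equivalent. That equivalence fails for the large $m$ considered here.

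In this paper, we answer both questions for a scalar response with tail index $\alpha<2$, under Conditions (C1)–(C3) below. There are three main findings.

First, for fixed $m$, we identify the subspace that the FT-IRE estimates, its exact rate, and the limit of its dimension test. With Cauchy errors, the test can miss a direction of a standard two-index model however large $n$ is.

Second, for $m$ of polynomial order, the strength of each direction in the sample is governed, up to factors $n^{o(1)}$, by the effective bandwidth
$$\max\{\,t,\ m^{1+1/\alpha}n^{-1/\alpha}\,\},$$
capped at one, where $t$ is the standard deviation of the frequencies. The second term has no population counterpart.

Lastly, for normal predictors and the Kronecker weight, root-$n$ consistency is restored when $m$ passes $n^{1/(1+\alpha)}$, in the sense of exponents. The estimator then has the best covariance that it could approach with any fixed transformations of $Y$.

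Section 2 reviews the estimator and treats fixed $m$. Section 3 treats growing $m$. Section 4 works out two models, and Section 5 contains a discussion. All proofs are in the Supplementary Material.

## 2. A Fixed Number of Frequencies

### 2.1 FT via the Minimum Discrepancy Function

Let $(y_i,\mathbf x_i)$, for $i=1,\dots,n$, be independent copies of $(Y,\mathbf X)$. Let $\Sigma=\mathrm{Var}(\mathbf X)$ be nonsingular, with sample version $\hat\Sigma$. Define
$$\mathbf F(y)=(\cos\omega_1y-1,\ \sin\omega_1y,\ \dots,\ \cos\omega_my-1,\ \sin\omega_my)^T,$$
$$\hat\xi=\hat\Sigma^{-1}\frac1n\sum_{i=1}^n(\mathbf x_i-\bar{\mathbf x})\mathbf F(y_i)^T .$$
Let $\hat{\boldsymbol\epsilon}_i$ be the least squares residual of $\mathbf F(y_i)$ on $(1,\mathbf x_i)$, and let $\hat\Gamma$ be the sample covariance matrix of $\hat{\boldsymbol\epsilon}_i\otimes\hat\Sigma^{-1}(\mathbf x_i-\bar{\mathbf x})$. The statistic for testing dimension $k$ is
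$$T_k=n\min_{B\in\mathbb R^{p\times k},\,C\in\mathbb R^{k\times 2m}}\mathrm{vec}(\hat\xi-BC)^T\,\hat\Gamma^{-1}\,\mathrm{vec}(\hat\xi-BC),\tag{2.1}$$
and the FT-IRE is $\hat{\mathcal S}_k=\mathrm{Span}(\hat B)$. If $\hat\Gamma$ is singular, the quadratic form is taken to be $+\infty$ off its range. The robust version, FT-RIRE, replaces $\hat{\boldsymbol\epsilon}_i$ by the centered $\mathbf F(y_i)$.

The sequential test returns the first $k$ for which $T_k$ is below the $\chi^2_{(p-k)(2m-k)}$ critical value. We write $\mathrm{dist}$ for the Frobenius distance between the projections onto two subspaces.

### 2.2 The Scale of $\omega$

We write $a_n\asymp_Pb_n$ if $a_n/b_n$ and $b_n/a_n$ are both $O_P(1)$. Our first condition is the following.

**(C1)** $Y$ has a density $f(y)\asymp(1+|y|)^{-1-\alpha}$ on $\mathbb R$, with $0<\alpha<2$.

Let $\omega_l=tu_l$, where the $u_l$ are independent $N(0,1)$ variables, independent of the data. The scale $t>0$ is a function of $y_1,\dots,y_n$ satisfying
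$$t\asymp_Pn^{-\gamma},\qquad 0<\gamma<1/\alpha .\tag{2.2}$$
The default choice, which we call the *mean rule*, is $t^2=s\pi^2/(n^{-1}\sum y_i^2)$ for a constant $s$. Under (C1), $\sum y_i^2\asymp_Pn^{2/\alpha}$. Hence, the mean rule satisfies (2.2) with
$$\gamma=1/\alpha-1/2 .$$

### 2.3 The Order of a Direction

Let $d=\dim\mathcal S_{Y|\mathbf X}$, with $1\le d<p$. Take $\beta_1,\dots,\beta_p$ orthonormal with respect to $\Sigma$, with the first $d$ spanning $\mathcal S_{Y|\mathbf X}$. Put
$$Z_j=\beta_j^T(\mathbf X-\mathrm E\mathbf X),\qquad\psi_j(y)=\mathrm E(Z_j\mid Y=y),\qquad\phi_j(\omega)=\mathrm E(Z_je^{\mathrm i\omega Y}).$$

**(C2)** $\mathrm E(\|\mathbf X\|^4\mid Y)$ is bounded. The linearity condition holds, so that $\psi_j=0$ for $j>d$.

**(C3)** For some such basis, there are $\kappa_1\le\dots\le\kappa_d$ and $a_1,\dots,a_d\in\mathbb C$ with
$$\phi_j(\omega)=\{a_j+o(1)\}\,\omega^{\kappa_j}\quad(\omega\downarrow0),\qquad|\psi_j(y)|\lesssim(1+|y|)^{\alpha-\kappa_j}.$$
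The functions $a_j\omega^{\kappa_j}$ on $(0,\infty)$ are linearly independent over $\mathbb R$.

We call $\kappa_j$ the *order* of $\beta_j$. Condition (C3) implies the coverage condition. The orders automatically exceed $\alpha/2$; see (S1).

At frequencies of size $n^{-b}$, the signal of a direction of order $\kappa$ is $n^{-b\kappa}$, and the noise is $n^{-1/2-b\alpha/2}$. Their ratio has the exponent
$$\eta(\kappa,b)=\tfrac12-b\left(\kappa-\tfrac\alpha2\right).$$

### 2.4 Properties of the Estimator

**Theorem 1.** *Assume (C1)–(C3) and (2.2), and fix $m\ge d$. Suppose that no $\eta(\kappa_j,\gamma)$ is zero, and let $k$ be the number of them that are positive. Suppose also that the eigenvalues of $\mathrm{Var}\{(Z_{k+1},\dots,Z_p)^T\mid Y\}$ are bounded away from zero. Then, the following results hold for the FT-IRE and the FT-RIRE:*

1. *$T_l\to\infty$ in probability for $l<k$, and $T_k\xrightarrow{D}\chi^2_{(p-k)(2m-k)}$.*
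2. *If $k\ge1$, then $\mathrm{dist}\{\hat{\mathcal S}_k,\mathrm{Span}(\beta_1,\dots,\beta_k)\}\asymp_Pn^{-\eta(\kappa_k,\gamma)}$.*

Thus, the sequential test returns $k$, rather than $d$, with probability tending to one minus its level. The directions $\beta_{k+1},\dots,\beta_d$ give it no asymptotic power. We call the first $k$ directions *visible*. The variance condition is automatic when $k=d$ and $\mathbf X$ is normal.

Under the mean rule, $\eta(\kappa,\gamma)>0$ means $\alpha^2-(2\kappa+4)\alpha+4\kappa<0$. A direction of order $\kappa$ is therefore visible when
$$\alpha>\kappa+2-\sqrt{\kappa^2+4}.\tag{2.3}$$
For $\kappa=1,2,3$, the thresholds are approximately $0.764$, $1.172$, and $1.394$. A direction of order $\alpha$ is always visible, with exponent $\alpha/4$. This matches the roughly $n^{\alpha/2}$ responses beyond $1/t$, the number that tail inverse regression would use at that threshold.

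## 3. A Growing Number of Frequencies

### 3.1 Reproducing Higher Frequencies

We begin with a result that makes no assumption about the responses. It shows that many low frequencies can imitate much higher ones at every observed point.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $y_1,\dots,y_n$ be real numbers, at most $r$ of which exceed $L>0$ in absolute value. Let $\omega_1,\dots,\omega_m$ be independent $N(0,t^2)$ variables, with $m\ge1/c$. Suppose that*
$$\Omega\ge t,\qquad\Omega L\le cm,\qquad r\log(e\Omega/t)\le cm .$$
*Then, with probability at least $1-e^{-cm}$, for every $|\omega|\le\Omega$ there is a complex linear combination $h$ of the functions $e^{\mathrm i\omega_ly}$ such that*
$$\max_{i\le n}|h(y_i)-e^{\mathrm i\omega y_i}|\le e^{-cm}.$$

The $r$ exceptional responses may be arbitrarily large, and $t$ enters only logarithmically. Informally, the features spend part of their dimension interpolating the extreme responses, and act as polynomials on the rest.

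### 3.2 The Effective Bandwidth

Let $m=\lfloor n^\theta\rfloor$, with $0<\theta<1$, and define
$$b_\theta=\frac{1-(1+\alpha)\theta}{\alpha},\qquad b^*=\max\{0,\min(\gamma,b_\theta)\}.$$
Let $P$ be the projection of $\mathbb R^n$ onto the $2m$ centered Fourier features, and let $\Psi=\{\psi_j(y_i)\}\in\mathbb R^{n\times d}$. We compare two measures of the strength of the $j$th direction.

- The sample strength $r_j$ is the $j$th largest singular value of $n^{-1/2}P\Psi$.
- The population strength $\rho_j$ is the $j$th canonical correlation between $\mathbf X$ and $\mathbf F(Y)$, with the drawn frequencies held fixed.

**Theorem 3.** *Assume (C1)–(C3) and (2.2), and let $m=\lfloor n^\theta\rfloor$, with $0<\theta<1$. Then, for $j\le d$:*

1. $\rho_j=n^{-\gamma(\kappa_j-\alpha/2)+o_P(1)}$.
2. $\max(r_j,n^{-1/2})=\max\{n^{-b^*(\kappa_j-\alpha/2)},n^{-1/2}\}\,n^{o_P(1)}$.

In the population, no polynomial number of frequencies improves the exponent. In the sample, the nominal bandwidth $n^{-\gamma}$ is replaced by $n^{-b^*}$. Under the mean rule, the two agree up to $\theta=\alpha/(2+2\alpha)$. Beyond that point, the effective bandwidth grows, and it reaches one at $\theta=1/(1+\alpha)$.

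The mechanism is related to the fact that polynomials bounded on a sparse grid can be very large between its points (Coppersmith and Rivlin, 1992). That is usually a source of instability. Here, it increases the resolution.

### 3.3 Properties of the Estimator

Weng and Yin (2022, Section 2.4) also give a Kronecker form of the weight matrix. Its sample version replaces $\hat\Gamma^{-1}$ in (2.1) by $(n^{-1}\sum\hat{\boldsymbol\epsilon}_i\hat{\boldsymbol\epsilon}_i^T)^{-1}\otimes\hat\Sigma$.

Let $A$ be the cross-covariance of the whitened predictors and whitened features. The resulting problem is the best rank-$d$ approximation of $A(I-A^TA)^{-1/2}$, whose left singular vectors are those of $A$. The estimator is thus the span of the leading $d$ sample canonical directions of $\mathbf X$ with $\mathbf F(Y)$. We denote this span by $\tilde{\mathcal S}$, and put $\Lambda=\mathrm{Var}\{(\psi_1(Y),\dots,\psi_d(Y))^T\}$.

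**Theorem 4.** *In addition to the assumptions of Theorem 3, let $\mathbf X$ be normal. Then, the following results hold:*

1. *If $\theta<1/(1+\alpha)$, then $\sqrt n\,\mathrm{dist}(\tilde{\mathcal S},\mathcal S_{Y|\mathbf X})\to\infty$ in probability.*
2. *If $\theta<1/(1+\alpha)$ and $\eta(\kappa_d,b^*)>\theta/2$, then $\mathrm{dist}(\tilde{\mathcal S},\mathcal S_{Y|\mathbf X})=n^{-\eta(\kappa_d,b^*)+o_P(1)}$.*
3. *If $\theta>1/(1+\alpha)$, then, with probability tending to one, $\tilde{\mathcal S}$ is spanned by $(\beta_1,\dots,\beta_d)+(\beta_{d+1},\dots,\beta_p)\tilde K$, where*
$$\sqrt n\,\mathrm{vec}(\tilde K)\xrightarrow{D}N\{0,(\Lambda^{-1}-I_d)\otimes I_{p-d}\}.$$
*This part also holds for $\gamma=0$, and hence for the median rule.*

For a fixed set of transformations of $Y$, expansion (S9) gives the same limit with $\Lambda$ replaced by a matrix $\Lambda_{\mathbf F}\le\Lambda$, provided that matrix is nonsingular. Its eigenvalues are the squared canonical correlations. The covariance in Part 3 is therefore a lower bound for all such choices.

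By Theorem 3, the fixed-frequency covariance formula, evaluated at the frequencies actually drawn, diverges like $n^{\gamma(2\kappa_d-\alpha)+o_P(1)}$. The estimator nevertheless attains the lower bound.

## 4. Examples

In both models, $\mathbf X=\mathbf Z\sim N(0,I_p)$, the error is independent of $\mathbf Z$, and the mean rule is used.

**Model 1.** *$Y=1/Z_1+\epsilon$, with $\epsilon$ normal.*

Let $\varphi$ be the standard normal density. The density $x^{-2}\varphi(1/x)$ of $1/Z_1$ and the function $x^{-6}\varphi(1/x)$ are both $O\{(1+x^2)^{-1}\}$, and the first has exactly this order in the tails. Convolving with the error density gives (C1), with $\alpha=1$, and (C2). By dominated convergence,
$$\phi_1(\omega)=\mathrm E(e^{\mathrm i\omega\epsilon})\,\mathrm E\{Z_1(e^{\mathrm i\omega/Z_1}-1)\}\sim\mathrm i\omega .$$
Hence, (C3) holds with $\kappa_1=1$.

For fixed $m$, the FT-IRE has exact rate $n^{-1/4}$. For $m=\lfloor n^\theta\rfloor$, the error of $\tilde{\mathcal S}$ is as follows.

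| Number of frequencies | Error |
|---|---|
| $0<\theta\le1/4$ | $n^{-1/4+o_P(1)}$ |
| $1/4<\theta<1/2$ | $m^{-1}n^{o_P(1)}$ |
| $1/2<\theta<1$ | $O_P(n^{-1/2})$ |

**Model 2.** *$Y=\zeta+\epsilon$, where $\zeta=Z_1(Z_2+1)$ and $\epsilon$ is Student's $t$ with $\alpha<2$ degrees of freedom.*

The error density $q$ satisfies $|q^{(r)}(y)|\lesssim(1+|y|)^{-1-\alpha-r}$. The ratio $q(y-\zeta)/q(y)$ lies between constant multiples of $(1+|\zeta|)^{-1-\alpha}$ and $(1+|\zeta|)^{1+\alpha}$. This gives (C1), (C2), and the variance condition of Theorem 1.

Because $\mathrm E(Z_1\zeta)=1$, $\mathrm E(Z_2\zeta)=0$, and $\mathrm E(Z_2\zeta^2)=2$, we have $\phi_1(\omega)\sim\mathrm i\omega$ and $\phi_2(\omega)\sim-\omega^2$. Taylor expansion of $\psi_j(y)f(y)=\mathrm E\{Z_jq(y-\zeta)\}$ in $\zeta$ gives $|\psi_j(y)|\lesssim(1+|y|)^{-j}$. Hence, (C3) holds with orders one and two.

For any fixed $m\ge2$, the sequential test returns the following dimension, with limiting probability one minus its level.

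| Tail index | Estimated dimension |
|---|---|
| $0<\alpha<3-\sqrt5$ | 0 |
| $3-\sqrt5<\alpha<4-2\sqrt2$ | 1 |
| $4-2\sqrt2<\alpha<2$ | 2 |

With Cauchy errors, $\rho_2=n^{-3/4+o_P(1)}$ for every $\theta$. Yet $\tilde{\mathcal S}$ has error $n^{1-3\theta+o_P(1)}$ for $2/5<\theta<1/2$, and is root-$n$ consistent for $\theta>1/2$.

## 5. Discussion

Our results support the median safeguard of Weng and Yin (2022), and quantify what it prevents. Under our conditions, the mean rule with a fixed number of frequencies loses the root-$n$ rate, and it loses whole directions below the thresholds (2.3). The chi-squared calibration remains correct for the smaller dimension, so the test gives no warning.

Increasing $m$ is a more expensive remedy. The features become very ill-conditioned, and our results concern exact arithmetic, with no thresholding of the weight matrix. We have not studied numerical performance.

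Theorem 4 covers only normal predictors and the Kronecker weight. The full weight $\hat\Gamma^{-1}$ with growing $m$, the boundary cases, and multivariate responses are left open.

## Supplementary Material

### S1. Preliminaries

The estimators are affine equivariant, so we take $\mathbf X=\mathbf Z$. Write $\mathrm E_n$ for the sample mean, $\|h\|_n^2=\mathrm E_nh^2$, and $\sigma_j(\cdot)$ for the $j$th largest singular value. Changing the sign of a frequency does not affect the estimators.

By (C1), as $\tau\downarrow0$,
$$\mathrm E\min(\tau|Y|,1)^2\lesssim\tau^\alpha,\qquad\mathrm E\min(\tau|Y|,1)=o(\tau^{\alpha/2}).\tag{S1}$$
Each $\psi_j$ is bounded and $\phi_j(\omega)=\mathrm E\psi_j(Y)(e^{\mathrm i\omega Y}-1)$. Hence, $\kappa_j>\alpha/2$. By (C1) and (C3), for $y\ge1$,
$$\mathrm E|\psi_j|1(|Y|>y)\lesssim y^{-\kappa_j},\qquad\mathrm E\psi_j^21(|Y|>y)\lesssim y^{\alpha-2\kappa_j}.\tag{S2}$$

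We use the Turán–Nazarov inequality (Nazarov, 1993). There is an absolute constant $A\ge1$ such that, if $v(x)=\sum_{j=1}^Nc_je^{\mathrm i\lambda_jx}$ with real $\lambda_j$, then
$$\sup_I|v|\le(A|I|/|J|)^{N-1}\sup_J|v|\tag{S3}$$
for every bounded interval $I$ and every measurable $J\subset I$ of positive measure.

**Lemma 1.** *Fix $m\ge d$ and $0<b<1/\alpha$. Let $\tau=n^{-b}$, $t\asymp_P\tau$, $\omega_l=tu_l$, $\mathbf g=\tau^{-\alpha/2}\mathbf F$, and $\eta_j=\eta(\kappa_j,b)$. For almost every $(u_1,\dots,u_m)\in(0,\infty)^m$, there are linearly independent vectors $v_1,\dots,v_d$ such that:*

1. *The eigenvalues of $\mathrm E_n\mathbf g\mathbf g^T$ are $\asymp_P1$, $\mathrm E_n\mathbf g=o_P(1)$, and $\sup\|\mathbf g\|=o(\sqrt n)$.*
2. *If $\eta_j>0$, then $\sqrt n\,\mathrm E_n\psi_j\mathbf g=n^{\eta_j}\{(t/\tau)^{\kappa_j}v_j+o_P(1)\}$.*
3. *If $\eta_j<0$, then $\sqrt n\,\mathrm E_n\psi_j\mathbf g=o_P(1)$ and $\mathrm E_n\psi_j^2\|\mathbf g\|^2=o_P(1)$.*

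*Proof.* We may restrict $t/\tau$ to a compact subset of $(0,\infty)$. Then, $\|\mathbf F(y)\|\lesssim\min(\tau|y|,1)$. The upper bounds in Part 1 follow from (S1) and $n\tau^\alpha\to\infty$.

For distinct $u_l$, linear independence and compactness give $\int_1^2\{a^T\mathbf F(x/\tau)\}^2dx\gtrsim1$ for unit vectors $a$. The integrands are uniformly Lipschitz. Divide $[1/\tau,2/\tau]$ into a large fixed number of equal cells. Each contains $\asymp_Pn\tau^\alpha$ observations, which gives the lower eigenvalue bound.

Let $v_j$ list the real and imaginary parts of $a_ju_l^{\kappa_j}$, for $l\le m$. A nonzero real combination of the functions $a_ju^{\kappa_j}$ has finitely many positive zeros. Each new $u_l$ therefore raises the rank almost surely, until it equals $d$.

It remains to bound $(\mathrm E_n-\mathrm E)\psi_j(y)(e^{\mathrm i\omega y}-1)$ uniformly over $|\omega|\lesssim\tau$. Fix $R\ge1$. By (S2), the supremum of the contribution from $|y|>R/\tau$ has expectation $\lesssim(\tau/R)^{\kappa_j}$.

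On $|y|\le R/\tau$, expand the exponential and use $|\tau y|^r\le R^r\min(\tau|y|,1)$ for $r\ge1$. Bounding each term by its standard deviation shows that the expected supremum is at most
$$C_R\,n^{-1/2}\{\mathrm E\psi_j^2\min(\tau|Y|,1)^2\}^{1/2}\lesssim C_R\,n^{-1/2}\tau^{\alpha/2}.\tag{S4}$$
Multiply both bounds by $\sqrt n\,\tau^{-\alpha/2}$. If $\eta_j>0$, let $n\to\infty$ and then $R\to\infty$. Together with (C3), this gives Part 2.

If $\eta_j<0$, then $\kappa_j>\alpha/2+1/(2b)>\alpha$, so $\psi_j$ vanishes at infinity. The expectation in (S4) is then $o(\tau^\alpha)$, and Part 3 follows with $R=1$. ∎

### S2. Proof of Theorem 1

The argument adapts the minimum chi-squared theory of Shapiro (1986) and Cragg and Donald (1997) to singular values of different orders.

Apply Lemma 1 with $b=\gamma$. Write $\mathbf g_i=\mathbf g(y_i)$, $\tilde{\mathbf z}_i=\mathbf z_i-\bar{\mathbf z}$, and $\psi=(\psi_1,\dots,\psi_p)^T$. Then,
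$$\hat A:=n^{-1/2}\sum_i\tilde{\mathbf z}_i\mathbf g_i^T=\binom M0+N+o_P(1),\qquad N=n^{-1/2}\sum_i\{\mathbf z_i-\psi(y_i)\}\mathbf g_i^T .$$
Here, $N=O_P(1)$. The $k\times2m$ matrix $M$ depends only on the responses and frequencies, and $\sigma_k(M)\asymp_Pn^{\eta_k}$ if $k\ge1$.

Let $G=\tau^{-\alpha}(I\otimes\hat\Sigma)\hat\Gamma(I\otimes\hat\Sigma)$. Problem (2.1) minimizes
$$\mathcal Q(E)=\mathrm{vec}(E)^TG^{-1}\mathrm{vec}(E)$$
over matrices $E$ such that $\hat A-E$ has rank at most $k$.

Because $\hat A/\sqrt n$ and $\mathrm E_n\mathbf g$ are $o_P(1)$, centering and residualizing the features change $G$ by $o_P(1)$. Also, $n^{-2}\sum\|\mathbf g_i\|^4=o_P(1)$. Thus, by (C2), for both estimators,
$$G=\frac1n\sum_i\mathbf g_i\mathbf g_i^T\otimes\mathrm E(\mathbf Z\mathbf Z^T\mid y_i)+o_P(1).$$
In particular, $\|G\|=O_P(1)$. For $l<k$, we obtain $T_l\ge\sigma_k(\hat A)^2/\|G\|\to\infty$.

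Condition on the responses and frequencies. By Lyapunov's theorem, the last $p-k$ rows of $N$ are asymptotically normal after standardization. Their covariance matrix has eigenvalues $\asymp_P1$. By Part 3 of Lemma 1, it agrees with the corresponding block of $G$ up to $o_P(1)$. This proves the result when $k=0$.

For $k\ge1$, rotate the columns so that $M=(M_1,0)$, with $M_1$ square. Partition all matrices accordingly, and absorb the $o_P(1)$ term into $N$. For bounded $E$, the rank constraint is
$$E_{22}=N_{22}-\varrho(E),\qquad\varrho(E)=(N_{21}-E_{21})(M_1+N_{11}-E_{11})^{-1}(N_{12}-E_{12}).$$
Here, $\varrho=o_P(1)$ uniformly on bounded sets.

Identify blocks with their vectorizations. Let $G_{22}$ be the block of $G$ for $E_{22}$, and let $\Pi x=G_{\cdot,22}G_{22}^{-1}x$. Then, $\|\Pi\|=O_P(1)$ and
$$\mathcal Q(E)=E_{22}^TG_{22}^{-1}E_{22}+\mathcal Q(E-\Pi E_{22}).\tag{S5}$$
With probability tending to one, $x\mapsto N_{22}-\varrho(\Pi x)$ maps the unit ball about $N_{22}$ into itself. Brouwer's theorem gives a feasible point $E=\Pi x$, with $x=N_{22}+o_P(1)$.

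Hence, $T_k=O_P(1)$, and every minimizer $\hat E$ is $O_P(1)$. The constraint and (S5) now give
$$T_k=N_{22}^TG_{22}^{-1}N_{22}+o_P(1),\qquad\hat E=\Pi N_{22}+o_P(1).$$
The first identity proves Part 1.

By the second, the column space of $\hat A-\hat E$ is spanned by $\binom IK$, where
$$K=\{N_{21}-(\Pi N_{22})_{21}+o_P(1)\}M_1^{-1}.$$
The factor in braces is conditionally asymptotically normal. Its covariance is a Schur complement, with eigenvalues $\asymp_P1$. Therefore, $\|K\|\asymp_Pn^{-\eta_k}$.

Finally, $\hat{\mathcal S}_k$ is the image of this column space under $\hat\Sigma^{-1}=I+O_P(n^{-1/2})$, and $\eta_k<1/2$. This proves Part 2. ∎

### S3. Proof of Theorem 2

Let $D=\lfloor\delta m\rfloor$, for a small absolute constant $\delta$, and take $c$ much smaller than $\delta$. Let $\mathcal V$ be the space of functions of $\omega$ spanned by
$$1,\ \omega,\ \dots,\ \omega^{D-1},\qquad\text{and}\qquad e^{\pm\mathrm i\omega y_i}\ \text{ for }|y_i|>L .$$
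Its dimension is at most $N=D+2r\le2\delta m$. Since $\omega^j=\lim_{\varepsilon\to0}\{(e^{\mathrm i\varepsilon\omega}-1)/(\mathrm i\varepsilon)\}^j$ locally uniformly, (S3) holds on $\mathcal V$ with exponent $N$.

*Step 1: the frequencies control every function in $\mathcal V$.* Take a real nonzero $v\in\mathcal V$, and put $\lambda=\frac12(2A)^{-N}\sup_{[-t,t]}|v|$. By (S3), $|v|>\lambda$ on at least half of $[-t,t]$. Thus, one of the sets $\{\pm v>\lambda\}\cap[-t,t]$ has $N(0,t^2)$ probability at least $\varphi(1)/2>0.12$.

Sets of this form have Vapnik–Chervonenkis dimension at most $N$. By the Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi, 1996, Theorem 12.5), every such set of probability above $0.12$ contains a frequency, except on an event of probability at most
$$8(em/N)^Ne^{-m/3200}\le e^{-cm}.$$
Off this event,
$$\sup_{[-t,t]}|v|\le2(2A)^N\max_{l:\,|\omega_l|\le t}|v(\omega_l)|\qquad(v\in\mathcal V).\tag{S6}$$
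The bound extends to complex $v$ by taking real parts of $e^{\mathrm i\vartheta}v$.

*Step 2: duality.* By $\ell^\infty$–$\ell^1$ duality, the smallest approximation error at $\omega$ equals the supremum of $|v(\omega)|$ over functions
$$v(\omega)=\sum_ib_ie^{\mathrm i\omega y_i},\qquad\sum_i|b_i|\le1,\qquad v(\omega_1)=\dots=v(\omega_m)=0 .$$
In each term with $|y_i|\le L$, replace the exponential by its Taylor polynomial of degree $D-1$. This gives $v_0\in\mathcal V$ with
$$|v(\omega)-v_0(\omega)|\le(e|\omega|L/D)^D .$$
In particular, $|v_0(\omega_l)|\le(etL/D)^D$ whenever $|\omega_l|\le t$. Apply (S6), and then (S3) with $I=[-\Omega,\Omega]$ and $J=[-t,t]$. We obtain
$$\sup_{[-\Omega,\Omega]}|v|\le3\left(\frac{2A^2\Omega}t\right)^{2r}\left(\frac{2eA^2\Omega L}D\right)^D .$$
For small $c$, the hypotheses bound the right side by $3e^{D/2}e^{-2D}\le e^{-cm}$. ∎

### S4. Proof of Theorem 3

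Let $\mathcal E$ be the real span of $1$ and the components of $\mathbf F$. The next lemma shows that Theorem 2 has the right exponent. Its proof localizes exponential sums with a power of the sinc function, a device also used by Chen et al. (2016).

**Lemma 2.** *Let $0<b<\min(\gamma,b_\theta)$ and $\Omega=n^{-b}$. With probability tending to one, every $h\in\mathcal E$ satisfies*
$$\sup_{z\in\mathbb C,\ |z|\le2/\Omega}|h(z)|\lesssim\Omega^{-\alpha/2}\|h\|_n .$$
*With $(\mathrm Eh^2)^{1/2}$ in place of $\|h\|_n$, the bound holds for every $0<b<\gamma$.*

*Proof.* With probability tending to one, $\max|\omega_l|\le\Omega$. Put $L=m/\Omega$ and
$$w(y)=\frac{\Omega y-\sin\Omega y}{(\Omega y)^3},\qquad W(y)=\left\{\frac{\sin(y/L)}{y/L}\right\}^{4m},\qquad H=hwW .$$
On the real line, $w(y)\asymp(1+\Omega|y|)^{-2}$. The function $H$ is entire, of exponential type at most $6\Omega$, and bounded on $\mathbb R$.

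We have $W\ge1.5^{-2m}$ on $[-L,L]$, and $W(y)\le(L/|y|)^{4m}$ everywhere. Applying (S3) to $h$, which has at most $2m+1$ terms, gives
$$|H(y)|\lesssim(1.5AL/|y|)^{2m}\|H\|_\infty\qquad(|y|\ge L).$$
Hence, for large $m$, $|H|$ attains its maximum at a point $y_0$ with $|y_0|\le3AL$.

Bernstein's inequality gives $\|H'\|_\infty\le6\Omega\|H\|_\infty$. Thus, $|H|\ge\|H\|_\infty/2$ on a cell of the grid of mesh $1/(12\Omega)$, within distance $1/(12\Omega)$ of $y_0$.

A cell at location $y$ has probability $\gtrsim\Omega^\alpha(1+\Omega|y|)^{-1-\alpha}$. There are $O(m)$ relevant cells, and each has expected count
$$\gtrsim n\Omega^\alpha m^{-1-\alpha}\asymp n^{\alpha(b_\theta-b)}\gg\log n .$$
By Chernoff's bound, all of them contain at least half their expected counts, with probability tending to one. Since $|h|\ge|H|/w$,
$$\|h\|_n^2\gtrsim\Omega^\alpha(1+\Omega|y_0|)^{3-\alpha}\|H\|_\infty^2\ge\Omega^\alpha\|H\|_\infty^2 .$$
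On the disc $|z|\le2/\Omega$, we have $|H(z)|\le e^{12}\|H\|_\infty$, while $|w|$ and $|W|$ are bounded below. This proves the first claim.

For the population claim, omit $W$. The maximum of $|hw|$ is still attained, and cell probabilities replace the counts. ∎

*Upper bounds.* If $b^*=0$, use $r_j=O_P(1)$. Otherwise, take $b$ as in Lemma 2, and let $h\in\mathcal E$ satisfy $\|h\|_n\le1$.

Write $h(y)=\sum_rh_ry^r$. Cauchy's estimates give $|h_r|\lesssim2^{-r}\Omega^{r-\alpha/2}$. In particular, $h-h_0$ is bounded on $[-1,1]$. This interval contains a positive fraction of the sample, so $|h_0|\lesssim1$.

For integers $r<\kappa_j$, the moment $\mathrm E\psi_jY^r$ exists by (C3). It is zero, because $\phi_j(\omega)=O(\omega^{\kappa_j})$. Use this fact for $r<\kappa_j$, and direct integration for $r\ge\kappa_j$. Uniformly in $r\ge0$, we obtain
$$\Omega^r\,|\mathrm E\psi_jY^r1(|Y|\le1/\Omega)|\lesssim\Omega^{\kappa_j}\log n .$$
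By (S1), the sample version of $\Omega^r\mathrm E\psi_jY^r1(|Y|\le1/\Omega)$ has standard deviation $\lesssim n^{-1/2}\Omega^{\alpha/2}$ for $r\ge1$. For $r=0$, its standard deviation is $\lesssim n^{-1/2}$.

The region $|y|>1/\Omega$ contributes $O_P(\Omega^{\kappa_j-\alpha/2})$ to $\mathrm E_n\psi_jh$, by Cauchy–Schwarz and (S2). Summing over $r$ gives
$$\sup_{h\in\mathcal E,\ \|h\|_n\le1}|\mathrm E_n\psi_jh|=O_P(\Omega^{\kappa_j-\alpha/2}\log n+n^{-1/2}).$$
Now $r_j$ is at most the norm of the last $d-j+1$ columns of $n^{-1/2}P\Psi$, so it obeys the same bound. Let $b\uparrow b^*$.

In the population, the same argument applies without the $n^{-1/2}$ term, and we let $b\uparrow\gamma$.

*Lower bounds.* Suppose that $b_\theta<b<\gamma$. Take $\Omega\asymp n^{-b}$ and $L=cm/\Omega$. The number of responses beyond $L$ is
$$O_P(nL^{-\alpha})=O_P\{m\,n^{-\alpha(b-b_\theta)}\}.$$
Theorem 2 therefore applies, conditionally on the responses. With probability tending to one,
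$$\text{every frequency in }[-\Omega,\Omega]\text{ is reproduced on the sample to within }e^{-cm}.\tag{S7}$$

If $\gamma\le b_\theta$, apply Lemma 1 to the first $d$ drawn frequencies, with $b=\gamma$. Otherwise, take $b\in(b^*,\gamma)$, and apply it to $d$ deterministic frequencies $n^{-b}u_l$, with the $u_l$ outside its exceptional null set.

Let $\mathbf G$ have rows $n^{-1/2}(\mathbf g_i-\mathrm E_n\mathbf g)^T$. In both cases, $\|\mathbf G\|=O_P(1)$ and $\Psi^TP\mathbf G=\Psi^T\mathbf G+o_P(1)$; the second case uses (S7). If $\eta(\kappa_j,b)>0$, Lemma 1 gives $\sigma_j(\Psi^T\mathbf G)\gtrsim_Pn^{\eta(\kappa_j,b)}$. Hence,
$$r_j\gtrsim_Pn^{-b(\kappa_j-\alpha/2)}.$$
In the second case, let $b\downarrow b^*$. If $\eta(\kappa_j,b^*)\le0$, the required lower bound is trivial.

For $\rho_j$, use the first $d$ drawn frequencies and $\tau=n^{-\gamma}$. By (S1) and (C3), $\mathrm E\|\mathbf g\|^2=O_P(1)$ and
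$$\mathrm E\psi_j\mathbf g=\tau^{\kappa_j-\alpha/2}\{(t/\tau)^{\kappa_j}v_j+o_P(1)\}.$$
The linear independence of the $v_j$ gives the lower bound. ∎

### S5. Proof of Theorem 4

For large $n$, $P$ has rank $2m$ almost surely. Indeed, the determinant of $(1,\mathbf F^T)$ at $2m+1$ distinct responses is analytic in the frequencies. It is nonzero at $\omega_l=l\varepsilon$ for small $\varepsilon$, by trigonometric interpolation.

Let $\mathbf V$ contain the first $d$ centered predictors, normalized so that $\mathbf V^T\mathbf V=nI$. Let $\mathbf U$ contain the remaining centered predictors, orthogonalized against $\mathbf V$ and normalized in the same way. This change of basis is block triangular, and equals $I+O_P(n^{-1/2})$. It does not affect any conclusion.

In this basis, $\tilde{\mathcal S}$ is a leading $d$-dimensional eigenspace of
$$\begin{pmatrix}S&N^T\\N&Q\end{pmatrix}=(\mathbf V,\mathbf U)^TP(\mathbf V,\mathbf U).$$
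The last $p-d$ original predictors are standard normal and independent of $(\mathbf V,P)$. Therefore,
$$Q=2m\{I+o_P(1)\},\qquad N=N_0S^{1/2},\qquad N_0=\{I+o_P(1)\}\,\mathcal N\,(I-S/n)^{1/2},$$
where $\mathcal N$ has independent $N(0,1)$ entries, conditionally on $(\mathbf V,P)$.

Let $\lambda$ be the smallest eigenvalue of $S$, with unit eigenvector $a$. By (C2), the projection under $P$ of the residuals $Z_j-\psi_j(Y)$ has norm $O_P(\sqrt m)$. Hence,
$$\sqrt\lambda=\sqrt n\,r_d\{1+o_P(1)\}+O_P(\sqrt m).$$
If the eigenspace is spanned by $\binom IK$, its invariance gives
$$N+QK=K(S+N^TK).\tag{S8}$$

Suppose first that $m/\lambda=o_P(1)$. The matrix $P(\mathbf V,\mathbf U)$ differs from the rank-$d$ matrix $(P\mathbf V,0)$ by $O_P(\sqrt m)$. By the sine-theta theorem of Wedin (1972), $K$ exists with probability tending to one, and $K=o_P(1)$. With $J=KS^{1/2}$, equation (S8) becomes
$$J=N_0+QJS^{-1}-JN_0^TKS^{-1/2}=N_0+o_P(\|J\|).$$
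Consequently,
$$K=\{\mathcal N(I-S/n)^{1/2}+o_P(1)\}S^{-1/2}.\tag{S9}$$

*Part 2.* Theorem 3 gives $\lambda=n^{2\eta(\kappa_d,b^*)+o_P(1)}$, so $m\ll\lambda\ll n$. Then, (S9) gives $\|K\|=O_P(\lambda^{-1/2})$ and $\|Ka\|\asymp_P\lambda^{-1/2}$.

*Part 3.* Here, $b_\theta<0$. We can take $b<0$ in (S7), even when $\gamma=0$, so every fixed frequency is reproduced. Finite linear combinations of sines and cosines are dense in $L^2(f)$. Thus, $n^{-1}\Psi^TP\Psi\to\Lambda$ in probability.

Because $m=o(n)$, also $S/n\to\Lambda$, which is positive definite by (C3). Expansion (S9) gives the stated limit.

*Part 1.* Here, $b^*>0$, so Theorem 3 gives $\lambda=o_P(n)$. Fix $R$, and work on the event that $K$ exists and $\|K\|\le Rn^{-1/2}$.

The leading eigenspace contains $(a,Ka)$, whose Rayleigh quotient is at most $\{\sqrt\lambda+o_P(1)\}^2$. Its orthogonal complement contains $(-K^Ta',a')$ for any unit vector $a'$. The Rayleigh quotient of this vector is $2m\{1+o_P(1)\}$, because $\|P\mathbf VK^Ta'\|\le R$. Hence, $\lambda\ge m$ on this event, apart from a set of vanishing probability.

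Multiplying (S8) by $a$, and using $\|N\|=O_P(\sqrt n)$, gives
$$Na=\lambda Ka+KN^TKa-QKa=O_P(\lambda/\sqrt n)=o_P(\sqrt\lambda).$$
However, $Na/\sqrt\lambda=\mathcal Na+o_P(1)$, and $\mathcal Na$ is standard normal. The probability of the event therefore tends to zero for every $R$. ∎
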